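\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Qrob}{\mathbb{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Borel}{\mathcal{B}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\cond}{\,|\,}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\fin}{\hfill$\diamond$}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Spatial Asymptotic Consistency\\ for SPDE Filters with Point Process Observations}
\author{Claude}
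\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the consistency theorem of Szalankiewicz, Martinez-Torres and Stannat. For a continuous intensity that is bounded above and away from zero, their theorem says that the unnormalized filter computed from pixel counts converges in total variation, as the pixels shrink, to the filter computed from the underlying marked point process. For a Lipschitz intensity it bounds the error by a term linear in the pixel diameter plus a quadratic remainder. We derive both statements from one elementary inequality for finite products. The remainder disappears, the constant is no larger, and a uniform positive lower bound on the intensity is not needed. A brief martingale argument extends the convergence to all bounded, strictly positive Borel intensities and all dissecting systems.
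\end{abstract}

\section{Introduction}

A fluorescence microscope observes a concentration field through the photons that it emits. Szalankiewicz, Martinez-Torres and Stannat \cite{SMS} model the field by the solution $X$ of a stochastic partial differential equation (SPDE). The photons form a marked point process (MPP) $Y$ on $[0,T]\times\K$ with intensity $\lambda(t,x\cond X(t))$. A detector reports only the pixel in which each photon falls. There are thus two unnormalized filters: $\rho_t$, based on the exact positions, and $\rho^M_t$, based on a partition $\K^M$ of $\K$ into pixels of maximal diameter $h_M$.

The main theorem of \cite{SMS}, Theorem 4.3 there, compares them. Suppose that $\lambda$ is continuous, that $0<\lambda_-\le\lambda\le\lambda_+<\infty$, and that the partitions form a dissecting system with $h_M\to0$. Then $\|\rho^M_t-\rho_t\|_\TV\to0$ almost surely. If $\lambda$ is also $L_\lambda$-Lipschitz in $(t,x)$, then
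\begin{equation}\label{eq:old}
 \sup_{t\le T}\|\rho^M_t-\rho_t\|_\TV
 \le C^1_\rho\,h_M+C^2_\rho\,e^{NL_\lambda h_M/\lambda_-}\,h_M^2 .
\end{equation}
Here $N$ is the number of points of $Y$, and, with $\mu$ denoting Lebesgue measure on $\K$,
\begin{gather}
 \lambda_\rho=\max\{1,\lambda_+\},\qquad
 \vartheta_\rho=\max\{1,e^{(1-\lambda_-)\mu(\K)T}\},\label{eq:constants}\\
 C^1_\rho=\tfrac12\vartheta_\rho\lambda_\rho^{N}\,NL_\lambda/\lambda_-,\qquad
 C^2_\rho=\tfrac14\vartheta_\rho\lambda_\rho^{N}\,(NL_\lambda/\lambda_-)^2.\nonumber
\end{gather}

The proof in \cite{SMS}, which is the only one we know of, works with log-likelihoods. For convergence, it shows that the logarithms of the pixel averages of $\lambda$ converge uniformly. For the rate, a second argument applies the mean value theorem to the logarithm, exponentiates the result, and expands the exponential by Taylor's formula.

We leave the likelihoods as products, with one factor per photon, and exchange these factors one at a time. This gives a single inequality, \eqref{eq:key} below, from which both statements can be read off. Logarithms, uniform convergence and the Taylor expansion all drop out. The bound \eqref{eq:old} improves to
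\[
 \sup_{t\le T}\|\rho^M_t-\rho_t\|_\TV\le\tfrac12\vartheta_\rho\lambda_\rho^{N-1}NL_\lambda h_M
 =\frac{\lambda_-}{\lambda_\rho}\,C^1_\rho\,h_M .
\]

The ingredients are known. From \cite{SMS} we keep the reduction to the $L^1$ distance between likelihoods, and the observation that passing to pixels replaces $\lambda$ by its pixel averages while leaving the compensator term unchanged. The product inequality is familiar from proofs of the central limit theorem \cite[Section 27]{Billingsley}. The reference measure method is treated by Br\'emaud \cite{Bremaud}. Becherer, Bernhardt and Gapeev \cite{BBG} carry it out for Cox processes in product form and without a uniform lower bound on the intensity. Among related results, Waagepetersen \cite{Waagepetersen} proves convergence of posteriors for discretized log-Gaussian Cox processes, and Simpson et al.\ \cite{Simpson} obtain a first-order Hellinger rate for them. Sprungk \cite[Theorem 8]{Sprungk} bounds the total variation distance of general posteriors in terms of log-likelihoods. Our contribution is the shorter argument, together with the sharper bound and weaker hypotheses that it allows.

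Section \ref{sec:setting} fixes the model. Section \ref{sec:filters} recalls the classical integral representation of the filters, from which the proof in \cite{SMS} also starts. We verify it here so that no result of \cite{SMS} is assumed. Section \ref{sec:consistency} contains the theorem, its proof, and the consequence for normalized filters.

\section{Mathematical setting}\label{sec:setting}

Let $T>0$, and let $(\Omega,\F,(\F_t),\Prob)$ satisfy the usual conditions.

\subsection{The signal process}

Let $W$ be a Hilbert space valued $(\F_t)$-Wiener process with trace class covariance.

\begin{assumption}\label{ass:signal}
The signal $X$ is adapted and has continuous paths in a separable Hilbert space $\Hs$. It is measurable with respect to $\F_0\vee\sigma(W(t):t\le T)$.\fin
\end{assumption}

This covers the variational solution of
\[
 \dif X(t)=A(X(t))\,\dif t+B(X(t))\,\dif W(t)
\]
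considered in \cite{SMS}. That solution is continuous, adapted and unique \cite[Theorem 4.2.4]{LR}. By uniqueness, it equals the solution constructed in the augmented filtration of $X(0)$ and $W$. We write $\Prob_X$ for the law of $X$ on $\mathcal C:=C([0,T];\Hs)$.

\subsection{The observation process}

\paragraph{Exact marks}
Let $\K\subset\R^{d_O}$ be compact, with Lebesgue measure $\mu(\K)>0$. The observation is an MPP
\[
 Y=\sum_{j=1}^N\delta_{(\tau_j,\kappa_j)},\qquad 0<\tau_1<\dots<\tau_N\le T,\quad \kappa_j\in\K .
\]

\begin{assumption}\label{ass:obs}
The $(\Prob,\F_t)$-compensator of $Y$ is $\lambda(t,x\cond X(t))\,\mu(\dif x)\,\dif t$. The function $\lambda:[0,T]\times\K\times\Hs\to(0,\infty)$ is Borel, and $\lambda_-\le\lambda\le\lambda_+$ for constants $0\le\lambda_-\le\lambda_+<\infty$.\fin
\end{assumption}

The value $\lambda_-=0$ is allowed. For every Borel set $D\subset[0,T]\times\K$,
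\begin{equation}\label{eq:null}
 \E[Y(D)]\le\lambda_+\,(\dif t\otimes\mu)(D).
\end{equation}
Hence $N$ is almost surely finite, and $Y$ almost surely has no point in a given null set.

\paragraph{Pixel counts}
For $M\in\mathbb N$, let $\K^M=\{K^M_1,\dots,K^M_{n_M}\}$ be a Borel partition of $\K$. Let $h_M$ be the largest diameter of its cells, and let $K^M\{x\}$ be the cell containing $x$. The sequence $(\K^M)$ is a \emph{dissecting system} if each partition refines the previous one and any two distinct points eventually lie in different cells.

The pixel observation $Y^M$ has the components $Y^M_i(t)=Y((0,t]\times K^M_i)$. Define the cell average
\[
 \theta_M(t,x\cond u):=\frac1{\mu(K^M\{x\})}\int_{K^M\{x\}}\lambda(t,y\cond u)\,\mu(\dif y)\in(0,\lambda_+].
\]
On cells of measure zero we put $\theta_M=\lambda_+$. This choice plays no role: by \eqref{eq:null}, almost surely no mark lies in any of these countably many cells. We may view $Y^M$ as an MPP whose marks are the cells. Its intensity with respect to the weights $\mu(K^M_i)$ is $\theta_M$.

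\section{The Kallianpur--Striebel formula}\label{sec:filters}

For a path $\bx\in\mathcal C$, put $I(t;\bx):=\int_0^t\int_\K(\lambda(s,x\cond\bx(s))-1)\,\mu(\dif x)\,\dif s$. Replacing $\lambda$ by $\theta_M$ does not change this integral. The likelihoods of $Y$ and $Y^M$ are therefore
\begin{equation}\label{eq:products}
\begin{aligned}
 z(t;\bx,Y)&:=e^{-I(t;\bx)}\prod_{\tau_j\le t}\lambda(\tau_j,\kappa_j\cond\bx(\tau_j)),\\
 z^M(t;\bx,Y)&:=e^{-I(t;\bx)}\prod_{\tau_j\le t}\theta_M(\tau_j,\kappa_j\cond\bx(\tau_j)).
\end{aligned}
\end{equation}
The second depends on $Y$ only through $Y^M$. The processes $Z(t):=z(t;X,Y)$ and $Z^M(t):=z^M(t;X,Y)$ are the densities of \cite[Section 3]{SMS}, written as products.

Let $\dif\Qrob:=Z(T)^{-1}\dif\Prob$, and let $(\mathcal Y_t)$ be the filtration generated by $Y$. For bounded Borel $\psi$, the unnormalized and normalized filters are
\[
 \rho_t(\psi):=\E_\Qrob[\psi(X(t))Z(t)\cond\mathcal Y_t],\qquad
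 \eta_t(\psi):=\E_\Prob[\psi(X(t))\cond\mathcal Y_t].
\]
We define $\Qrob^M$, $\rho^M_t$ and $\eta^M_t$ in the same way from $Z^M$ and $Y^M$.

\begin{lemma}\label{lem:KS}
Under Assumptions \ref{ass:signal} and \ref{ass:obs}, $\Qrob$ and $\Qrob^M$ are probability measures, and almost surely
\begin{equation}\label{eq:KS}
 \rho_t(\psi)=\int_{\mathcal C}\psi(\bx(t))\,z(t;\bx,Y)\,\Prob_X(\dif\bx),\qquad
 \rho^M_t(\psi)=\int_{\mathcal C}\psi(\bx(t))\,z^M(t;\bx,Y)\,\Prob_X(\dif\bx).
\end{equation}
Moreover, $\eta_t=\rho_t/\rho_t(1)$ and $\eta^M_t=\rho^M_t/\rho^M_t(1)$.\fin
\end{lemma}

If $Y$ is given as a Poisson process conditionally on $X$, the lemma is just Bayes' rule. Assumption \ref{ass:obs} prescribes only the compensator, so we include the usual exponential martingale argument behind Watanabe's characterization; compare \cite[Chapter II, Section 6]{IW}.

\begin{proof}
Write $\lambda$ for $\lambda(s,x\cond X(s))$. For a Borel function $g:[0,T]\times\K\to(0,1]$, set
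\[
 S_t:=e^{\int_0^t\int_\K(\lambda-g)\,\dif\mu\,\dif s}\prod_{\tau_j\le t}\frac g\lambda(\tau_j,\kappa_j)
 =1+\int_0^t\!\!\int_\K S_{s-}\Big(\frac g\lambda-1\Big)(\dif Y-\lambda\,\dif\mu\,\dif s).
\]
Since $|g/\lambda-1|\,\lambda\le1+\lambda_+$, this is a positive local martingale. Thus $\E S_t\le1$, and the expected total variation of $S$ is at most $2(1+\lambda_+)\mu(\K)T$. In particular, $\E\sup_tS_t<\infty$.

Let $G$ be a bounded Borel function of $X$. The martingale $G_t=\E[G\cond\F_t]$ has a continuous version. Indeed, It\^o's representation theorem gives this for the product of a bounded $\F_0$-measurable variable and a bounded function of finitely many coordinates of $W$. By Assumption \ref{ass:signal}, $G$ is an $L^2$ limit of sums of such products, and Doob's inequality applies.

As $S$ has finite variation, $G_tS_t$ is a local martingale. It is dominated by an integrable variable, so $\E[GS_T]=\E[G]$. This says that
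\[
 \E_\Qrob\Big[G\prod_{j=1}^Ng(\tau_j,\kappa_j)\Big]
 =\E[G]\,\exp\int_0^T\!\!\int_\K(g-1)\,\dif\mu\,\dif s .
\]
Taking $g=1$ shows that $\Qrob$ is a probability measure under which $X$ has law $\Prob_X$. Laplace functionals determine the laws of point processes, so under $\Qrob$ the process $Y$ is Poisson and independent of $X$. Integrating out $X$ gives the first formula in \eqref{eq:KS}.

For $g=1$ the martingale $S$ is $1/Z$. Hence $\dif\Prob/\dif\Qrob=Z(t)$ on $\F_t$, and Bayes' rule gives $\eta_t=\rho_t/\rho_t(1)$. The same proof applies to the MPP $Y^M$ with intensity $\theta_M$.
\end{proof}

As in \cite{SMS}, we work with the versions \eqref{eq:KS}, which are defined for all $t$ at once.

\section{Consistency and error bounds}\label{sec:consistency}

For a finite signed measure $\nu$ on $\Hs$ we put $\|\nu\|_\TV:=\frac12|\nu|(\Hs)$, with the factor $\frac12$ used in the proof of \cite[Theorem 4.3]{SMS}. The constants $\lambda_\rho$ and $\vartheta_\rho$ are those of \eqref{eq:constants}.

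\subsection{Asymptotics of the unnormalized filter}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:signal} and \ref{ass:obs}, the following statements hold almost surely.
\begin{enumerate}[(i)]
\item If $\lambda(t,x\cond u)$ is continuous in $x$ and $h_M\to0$, then $\sup_{t\le T}\|\rho^M_t-\rho_t\|_\TV\to0$.
\item If $|\lambda(t,x\cond u)-\lambda(t,y\cond u)|\le L_\lambda|x-y|$ for all $t,x,y,u$, then for every $M$,
\[
 \sup_{t\le T}\|\rho^M_t-\rho_t\|_\TV\le\tfrac12\,\vartheta_\rho\,\lambda_\rho^{N-1}\,N\,L_\lambda\,h_M .
\]
\item If $(\K^M)$ is a dissecting system, then the conclusion of (i) holds without either of its two hypotheses.\fin
\end{enumerate}
\end{theorem}

Parts (i) and (ii) contain \cite[Theorem 4.3]{SMS}. Indeed, for $\lambda_->0$ the bound in (ii) equals $(\lambda_-/\lambda_\rho)C^1_\rho h_M$, which is at most the first term of \eqref{eq:old}. Part (iii) is an extension.

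\begin{proof}[Proof of (i) and (ii)]
For $a_j,b_j\in[0,\lambda_\rho]$, exchanging one factor at a time gives
\[
 \Big|\prod_{j=1}^na_j-\prod_{j=1}^nb_j\Big|
 =\Big|\sum_{j=1}^na_1\cdots a_{j-1}(a_j-b_j)\,b_{j+1}\cdots b_n\Big|
 \le\lambda_\rho^{n-1}\sum_{j=1}^n|a_j-b_j| .
\]
The two products in \eqref{eq:products} have $n\le N$ factors, and their common prefactor is at most $\vartheta_\rho$. By \eqref{eq:KS}, we therefore have for all $t\le T$
\begin{equation}\label{eq:key}
 2\|\rho^M_t-\rho_t\|_\TV
 \le\int_{\mathcal C}|z^M-z|(t;\bx,Y)\,\Prob_X(\dif\bx)
 \le\vartheta_\rho\,\lambda_\rho^{N-1}\sum_{j=1}^N\Delta_M(\tau_j,\kappa_j),
\end{equation}
where
\[
 \Delta_M(s,x):=\int_{\mathcal C}|\theta_M-\lambda|(s,x\cond\bx(s))\,\Prob_X(\dif\bx).
\]
At $x=\kappa_j$, the function $\theta_M$ averages $\lambda$ over points within distance $h_M$ of $x$. In case (i), bounded convergence thus gives $\Delta_M(\tau_j,\kappa_j)\to0$ for each of the finitely many $j$. In case (ii), $\Delta_M(\tau_j,\kappa_j)\le L_\lambda h_M$.
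\end{proof}

\begin{proof}[Proof of (iii)]
A countable family of Borel sets that separates the points of a Polish space generates its Borel $\sigma$-field \cite[Theorem 3.3]{Mackey}. Hence the $\sigma$-fields
\[
 \mathcal G_M:=\Borel([0,T])\otimes\sigma(\K^M)\otimes\Borel(\mathcal C)
\]
increase to the Borel $\sigma$-field of $[0,T]\times\K\times\mathcal C$. Under the finite measure $\dif s\otimes\mu\otimes\Prob_X$, the function $\theta_M(s,x\cond\bx(s))$ is the conditional expectation of $\lambda(s,x\cond\bx(s))$ given $\mathcal G_M$. By L\'evy's martingale convergence theorem, it converges to $\lambda(s,x\cond\bx(s))$ almost everywhere. Fubini's theorem and bounded convergence give $\Delta_M\to0$ outside a deterministic null set in $[0,T]\times\K$. By \eqref{eq:null}, $Y$ almost surely has no point in this set, and \eqref{eq:key} finishes the proof.
\end{proof}

\begin{remark}
The condition $h_M\to0$ is adopted at the start of \cite[Section 4]{SMS}, but it does not hold for every dissecting system. For example, divide $(0,1]$ into the intervals $(k2^{-M},(k+1)2^{-M}]$ and add the point $0$ to the cell $(\frac12,\frac12+2^{-M}]$. This is a dissecting system of $[0,1]$ with $h_M>\frac12$. Part (iii) covers such systems as well.\fin
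\end{remark}

\subsection{Asymptotics of the normalized filter}

Put $\underline\lambda:=\min\{1,\lambda_-\}$ and $\underline\vartheta:=\min\{1,e^{(1-\lambda_+)\mu(\K)T}\}$. The next statement contains \cite[Corollary 4.4]{SMS}, again without a remainder term.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}(i) or (iii), $\sup_{t\le T}\|\eta^M_t-\eta_t\|_\TV\to0$ almost surely. Under those of Theorem \ref{thm:main}(ii), and if $\lambda_->0$, then almost surely
\[
 \sup_{t\le T}\|\eta^M_t-\eta_t\|_\TV
 \le\frac{\vartheta_\rho\,\lambda_\rho^{N-1}}{\underline\vartheta\,\underline\lambda^{N}}\,N\,L_\lambda\,h_M .
\]
\fin
\end{corollary}

\begin{proof}
The identity
\[
 \rho_t(1)\,(\eta^M_t-\eta_t)=(\rho^M_t-\rho_t)+\big(\rho_t(1)-\rho^M_t(1)\big)\,\eta^M_t
\]
gives $\|\eta^M_t-\eta_t\|_\TV\le2\|\rho^M_t-\rho_t\|_\TV/\rho_t(1)$. By \eqref{eq:products} and \eqref{eq:KS},
\[
 \inf_{t\le T}\rho_t(1)\ge\underline\vartheta\int_{\mathcal C}\prod_{j=1}^N\min\{1,\lambda(\tau_j,\kappa_j\cond\bx(\tau_j))\}\,\Prob_X(\dif\bx).
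\]
The right-hand side is strictly positive, and it is at least $\underline\vartheta\,\underline\lambda^N$. Both claims now follow from Theorem \ref{thm:main}.
\end{proof}

\end{document}
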